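# Optimal and Critical Attention Temperatures for Deep In-Context Learning under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing the attention temperature is a cheap way to adapt a pretrained Transformer to a shifted test distribution. Demir and Doğan found the best temperature for one layer of approximate softmax attention in high-dimensional linear regression, and proposed a heuristic for deeper models. We analyze this attention model at every depth $L$, with arbitrary width, heads and weights. For rotation-invariant data, we determine the exact trade-off between pretraining error and shifted error. It gives a closed form for the only temperature at which an optimally pretrained network can match a retrained one. It also reveals a sharp critical temperature, below which the test error of *every* optimally pretrained network grows doubly exponentially in $L$. For bounded networks whose attention scores do not use labels, we identify the prediction under general Gaussian shifts. In the deep limit, attention temperature acts as the temperature of the Bayesian posterior above an explicit threshold, and the error diverges below it. For isotropic tasks, this decides exactly when one temperature can restore Bayes-optimal performance.

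## 1 Introduction

Transformers can learn a regression task from the examples in their prompt (Garg et al., 2022). This ability, called in-context learning (ICL), is fragile: a moderate change in the input covariance can destroy it (Zhang et al., 2024).

Demir and Doğan (2025) proposed a repair that leaves the weights untouched. An attention head adds to a token $z$ the vector

$$VZ\,\mathrm{softmax}(Z^\top Mz/\tau),$$

where $Z$ holds the context, $V$ is the value matrix and $M$ is the key–query matrix. The repair is to change the *attention temperature* $\tau$ at test time. For one layer with a linearized softmax, they computed the best $\tau$. For deep models they suggested a ratio of moments of the attention scores, and described this rule as preliminary.

One layer says little about the deep case. With one layer, the temperature essentially rescales the prediction, and the error is quadratic in $1/\tau$. With many layers, the temperature changes the algorithm that the network runs. Moreover, many deep networks have the same pretraining error, and they need not agree after a shift.

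**This work —** We ask what one temperature, shared by all layers, can do for a deep network pretrained to optimality. We do not pick a convenient set of weights. The main lower bound holds for all weights, and a construction attains it. The key observation is that one coefficient of the network, that of its highest-order term, cannot adapt to the prompt. Pretraining fixes this coefficient, and afterwards only the temperature can move it.

**Contributions —**

1. We find the exact trade-off between pretraining error and test error over all $L$-layer networks (Theorem 4.1).
2. We derive the optimal temperature at every depth, and a sharp critical temperature below which all optimally pretrained networks fail (Theorem 4.2).
3. For the multi-layer version of the parameterization of Demir and Doğan, we show that all optimally pretrained networks agree after a shift (Theorem 4.5). We then determine when temperature restores Bayes optimality (Theorem 4.6), and show that moment rules can make the error diverge (Corollary 4.7).

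**Notation —** We write $\|\cdot\|$ for the spectral norm, $\operatorname{tr}=\operatorname{Tr}/d$, and $\|A\|_2^2=\operatorname{tr}AA^\top$. Positive constants $c,C$ do not depend on the dimension $d$. Primes mark quantities of the test distribution.

## 2 Related work

**Theory of in-context learning —** Optimal one-layer linear attention is well understood (Ahn et al., 2023; Zhang et al., 2024; Lu et al., 2025). Deeper networks can run gradient descent and faster methods (von Oswald et al., 2023; Fu et al., 2024; Vladymyrov et al., 2024). Our constructions borrow their idea of computing matrix polynomials in the residual stream. Our baseline without shift is the average-case optimal polynomial method of Pedregosa and Scieur (2020). We use symmetrization of low-degree estimators as Montanari and Wein (2022) do for matrix estimation.

**Depth and distribution shift —** The closest results are those of Gatmiry et al. (2024) and Bordelon et al. (2025). Gatmiry et al. prove depth lower bounds by viewing the output as a polynomial in the scale of the prompt, a device we also use. For a restricted architecture, they construct a pretraining distribution with *some* global minimizer whose shifted error is exponential in depth. Bordelon et al. compute the shifted error of a reduced, weight-tied model with long contexts. They also study the randomly rotated covariances that we adopt. In contrast, our divergence theorem covers *every* global minimizer with unrestricted weights, including under standard Gaussian pretraining, and locates the threshold exactly.

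**Attention temperature —** The formula of Demir and Doğan (2025) concerns a single layer. Naim et al. (2025) report experiments in which raising the temperature does not restore ICL. A separate line of work studies how temperature should scale with context length (Hayase and Karakida, 2026).

## 3 Setting

### 3.1 In-context learning for linear regression

A prompt $P=(X,y,x)$ consists of $n$ demonstrations and a query $x$. The rows of $X\in\mathbb R^{n\times d}$ are the inputs $x_i$. The labels are $y_i=w^\top x_i+\epsilon_i$, and the target is $y_\star=w^\top x+\epsilon_\star$. The noise variables are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed.

**Assumption 3.1 (Well-behaved distributions).** Given $\Sigma$, the inputs and the query are i.i.d. $\mathcal N(\mu,\Sigma)$ with $\|\mu\|\le C$. The matrix $\Sigma$ is either deterministic or a Haar-random rotation of a deterministic matrix, redrawn for each prompt. Its eigenvalues lie in $[c,C]$ and have a limiting distribution with mean $a$. The task $w$ is an independent Gaussian vector with $\mathbb E\,ww^\top\preceq (C/d)I$.

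**Assumption 3.2 (High-dimensional regime).** We let $n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$. Limits in depth are taken afterwards.

Our labels are those of Demir and Doğan divided by $\sqrt d$. A distribution has *isotropic tasks* if $w\sim\mathcal N(0,bI/d)$, and then we put $\lambda=\gamma\sigma^2/b$. It is *invariant* if, in addition, $\mu=0$ and $\Sigma$ is randomly rotated. The basic example is $\Sigma=aI$. The pretraining distribution is always invariant.

Let $S=X^\top X/n$ and $h=X^\top y/n$. We use the following standard facts (Silverstein and Choi, 1995; Bai and Silverstein, 2010; Ledoit and Péché, 2011). The sequence $\|S\|$ is bounded almost surely and in every $L^p$. There are compactly supported measures $\nu,m$ with $c\nu\le m\le C\nu$ such that

$$\operatorname{tr}g(S)\to\int g\,d\nu,\qquad \operatorname{tr}\Sigma g(S)\to\int g\,dm\tag{1}$$

almost surely and in mean, for continuous $g$ of polynomial growth. On $(0,\infty)$, the measure $\nu$ is nonzero and has a density.

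### 3.2 Deep approximate softmax attention

Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The approximate softmax is $\widehat{\mathrm{softmax}}(s)=(\mathbf 1+\Pi s)/n$.

A *network* $F$ embeds the tokens $(x_i,y_i)$ and $(x,0)$ by a common linear map into a space of any width. Each of its $L$ layers updates every token by

$$z\leftarrow z+\sum_j V_jZ\,\widehat{\mathrm{softmax}}(Z^\top M_jz/\tau)
=z+\sum_jV_j\Big(\bar z+\frac{Z\Pi Z^\top}{n\tau}M_jz\Big).\tag{2}$$

Here $Z$ holds the current $n$ demonstration tokens and $\bar z$ is their mean. The number of heads and their weights are arbitrary in each layer. Following Ahn et al. (2023), and unlike Demir and Doğan, we do not use the query as a key. The prediction $F_\tau$ is a linear functional of the final query token.

Throughout, put

$$D=\frac{3^L-1}{2}.$$

Each layer is a linear map plus $1/\tau$ times a homogeneous cubic map. By induction,

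$$F_\tau(P)=\sqrt\tau\,F_1(P/\sqrt\tau)=\sum_{j=0}^D\tau^{-j}F^{(j)}(P),\tag{3}$$

where $F^{(j)}$ is a homogeneous polynomial of degree $2j+1$.

### 3.3 Evaluating generalization performance

The pretraining error of a predictor $f$ is $\mathcal G(f)=\mathbb E(f-y_\star)^2$, and its test error is $\mathcal G'(f)$.

For isotropic tasks, Appendix A shows that the error of $x^\top q(S)h$ tends to

$$\Phi(q)=G_\infty+b\int s(s+\lambda)\Big(q(s)-\frac1{s+\lambda}\Big)^2dm,\qquad G_\infty=\sigma^2+b\int\frac{\lambda\,dm}{s+\lambda}.\tag{4}$$

The constant $G_\infty$ is the limiting Bayes error.

Let $p_k$ be the monic orthogonal polynomials of the measure $s\,m(ds)$. Define

$$\pi_k=|p_k(-\lambda)|,\qquad q_k(s)=\frac{1-p_k(s)/p_k(-\lambda)}{s+\lambda},\qquad G_k=\Phi(q_k),\qquad \Delta_k=G_{k-1}-G_k.$$

The polynomial $q_k$ minimizes $\Phi$ in degree less than $k$, and $G_k$ decreases strictly to $G_\infty$. In terms of the moments $m_j=\int s^jdm$, the usual determinant formula for $p_k$ gives

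$$\pi_k=\frac{\det(m_{i+j+2}+\lambda m_{i+j+1})_{0\le i,j<k}}{\det(m_{i+j+1})_{0\le i,j<k}}.\tag{5}$$

**Definition 3.3 (Optimal pretraining).** A sequence of $L$-layer networks, indexed by $d$, is *optimally pretrained* if $\mathcal G(F_1)\to G_D$.

By Appendices B and C, $G_D$ is the smallest possible limit, and width $(2D+1)(d+1)$ with $6D$ heads attains it. Thus all global minimizers of at least that size are optimally pretrained.

### 3.4 Regular spectra

An invariant distribution is *regular* if the support $J$ of $s\,m(ds)$ is a finite union of intervals on which its density is positive almost everywhere. For example, $\Sigma=aI$ is regular, with $J=[a(1-\sqrt\gamma)^2,a(1+\sqrt\gamma)^2]$.

Let $\operatorname{cap}J$ be the logarithmic capacity of $J$ and $\omega_J$ its equilibrium measure. For an interval these are a quarter of its length and the arcsine law. We use the Erdős–Turán criterion in the following form (Stahl and Totik, 1992, Chapters 3–4). Under regularity,

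$$\Big(\int p_k^2\,s\,dm\Big)^{1/(2k)}\to\operatorname{cap}J,\tag{6}$$

and the empirical distribution of the zeros of $p_k$ converges weakly to $\omega_J$. The zeros lie in the convex hull of $J$, so

$$\pi_k^{1/k}\to\kappa:=\exp\int\log(s+\lambda)\,d\omega_J.\tag{7}$$

## 4 Theoretical results

### 4.1 In-context learning performance at every depth

Our first result places no restriction on the weights.

**Theorem 4.1 (Exact trade-off).** Fix $L$, let both distributions be invariant, and define

$$\tau_{\rm opt}=\big(\pi_D'/\pi_D\big)^{1/D}.\tag{8}$$

(i) There is a sequence $\varepsilon_d\to0$, depending only on $L$ and the two distributions, with the following property. For every $L$-layer network there is a number $u\in\mathbb R$ such that, for all $\tau>0$,

$$\mathcal G(F_1)\ge(1-\varepsilon_d)\big[G_D+(1-u)^2\Delta_D\big],$$

$$\mathcal G'(F_\tau)\ge(1-\varepsilon_d)\Big[G'_D+\big(1-u(\tau_{\rm opt}/\tau)^D\big)^2\Delta'_D\Big].$$

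(ii) For every $u\in\mathbb R$ and every $\tau\ne a'/a$, there are networks whose two errors converge to the two bracketed expressions.

*Proof.* Appendix B proves (i), using invariant theory and a central limit theorem. Appendix C gives the construction for (ii). ∎

The number $u$ is the normalized top coefficient of the network. The networks in (ii) may depend on the test distribution and on $\tau$. The theorem therefore describes the best outcome available even to a designer who knows the shift in advance.

### 4.2 Optimal and critical attention temperatures

Optimal pretraining forces $u\to1$. This leads to the quantity

$$\Gamma_L(\tau)=G_D'+\big(1-(\tau_{\rm opt}/\tau)^D\big)^2\Delta_D'.$$

**Theorem 4.2 (Optimal and critical temperatures).** Let both distributions be invariant.

(i) Every optimally pretrained sequence satisfies $\liminf_d\mathcal G'(F_\tau)\ge\Gamma_L(\tau)$. For each $\tau\neq a'/a$, some optimally pretrained sequence attains this bound. In particular, the error $G_D'$ of a retrained network can be reached only at $\tau=\tau_{\rm opt}$.

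(ii) Suppose both distributions are also regular, and put

$$\tau_0=\frac{\operatorname{cap}J'}{\kappa}.$$

As $L\to\infty$, we have $\tau_{\rm opt}\to\kappa'/\kappa$ and

$$\Gamma_L(\tau)\to G'_\infty\quad\text{if }\tau>\tau_0,\qquad\qquad
\Gamma_L(\tau)=(\tau_0/\tau)^{(1+o(1))3^L}\quad\text{if }\tau<\tau_0.$$

*Proof.* We combine Theorem 4.1 with (6) and (7); see Appendix D. ∎

When $\tau_0>1$, leaving the temperature unchanged ruins every deep, optimally pretrained network. A weaker form of this failure holds without exact optimality. It suffices that the network clearly outperforms all networks with one layer fewer.

**Proposition 4.3 (Approximate pretraining).** For a regular pretraining distribution there are $A,c>0$ such that the following holds for all large $L$. Let $k=(3^{L-1}-1)/2$, and suppose a sequence of $L$-layer networks satisfies

$$\limsup_d\mathcal G(F_1)-G_\infty\le\tfrac14(G_k-G_\infty).$$

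Let $\mathcal G^\beta$ be the error after $\Sigma$ and $\sigma^2$ are multiplied by $\beta$. Then

$$\liminf_d\max_{\beta\in[A/2,A]}\mathcal G^\beta(F_1)\ge e^{c3^L}.$$

The proof is in Appendix D. By (3), the temperature $\tau=\beta$ undoes this particular shift exactly.

### 4.3 Effect of general distribution shifts

For unrestricted weights, pretraining error does not determine test error, since the polynomial $g$ in Appendix C is arbitrary. It does under the following assumption. This is the multi-layer form of Assumption 4.1 of Demir and Doğan, with their small vector $v_{21}$ set to zero.

**Assumption 4.4 (Bounded, label-blind attention).** Each token has a feature part in $\mathbb R^{Kd}$ and a label part in $\mathbb R^K$. The embedding sends inputs to the feature part and labels to the label part. Each $V_j$ is block diagonal for this splitting, each $M_j$ is supported on the feature block, and the readout uses the label part. The following are bounded in $d$: the integer $K$, the number of heads, the norms of the embedding and readout, $\|V_j\|$, and $\|V_j\|\|M_j\|$.

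Appendix C shows that this class contains optimally pretrained networks. From now on, the test distribution need only satisfy Assumption 3.1.

**Theorem 4.5 (Pretraining determines the shifted prediction).** Every optimally pretrained sequence satisfying Assumption 4.4 obeys, under every test distribution and for every $\tau>0$,

$$\mathbb E'\big(F_\tau-\tau^{-1}x^\top q_D(S/\tau)h\big)^2\to0 .$$

If the test tasks are isotropic, then $\mathcal G'(F_\tau)\to R_L(\tau):=\Phi'\big(\tau^{-1}q_D(\cdot/\tau)\big)$.

*Proof.* Asymptotic freeness turns an identity on pretraining prompts into an identity for all bounded sample covariances. See Appendix E. ∎

Now raise the likelihood of the pretraining model to the power $1/\tau$. With $d/n$ replaced by $\gamma$, the resulting *tempered posterior* predicts

$$\hat y_\tau=x^\top(S+\tau\lambda I)^{-1}h.$$

**Theorem 4.6 (When temperature restores Bayes optimality).** Let the pretraining distribution be regular with $J=[e_-,e_+]$. For each $L$, take an optimally pretrained sequence satisfying Assumption 4.4. Put

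$$\tau_c=\frac{e'}{e_-+e_++\lambda},\qquad e'=\max\operatorname{supp}\nu'.$$

(i) If $\tau>\tau_c$, then $\lim_L\limsup_d\mathbb E'(F_\tau-\hat y_\tau)^2=0$.

(ii) If $\tau<\tau_c$, then $\liminf_d\mathcal G'(F_\tau)\ge e^{c3^L}$ for some $c>0$ and all large $L$.

(iii) If the test tasks are isotropic, the minimizers $\tau_L$ of $R_L$ satisfy

$$\tau_L\to\max\{\tau_c,\ \lambda'/\lambda\}.$$

Moreover, $R_L(\tau_L)$ converges to the Bayes error $G_\infty'$ if and only if $\lambda'/\lambda\ge\tau_c$.

*Proof.* We locate the interval on which $q_D$ converges; see Appendix F. ∎

### 4.4 Interpretation for isotropic shifts

Suppose pretraining uses $\Sigma=I$ and $b=1$, while testing uses $\Sigma'=a'I$, task scale $b'$ and noise level $\sigma'$. Appendix G reduces (8) to

$$\tau_{\rm opt}=\prod_{k=0}^{D-1}\left(\frac{a'+\gamma G_k'/b'}{1+\gamma G_k}\right)^{1/D}.\tag{9}$$

The two thresholds become

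$$\tau_0=\frac{a'\sqrt\gamma}{\kappa},\qquad\tau_c=\frac{a'(1+\sqrt\gamma)^2}{2+2\gamma+\lambda},$$

where $\kappa$ is the larger root of $\kappa+\gamma/\kappa=1+\gamma+\lambda$.

- *Depth —* For $L=1$, the numerator of (9) is $a'+\gamma(\sigma'^2/b'+a')$. This is the formula of Demir and Doğan in our units, and the denominator normalizes the weights. Depth replaces the label variance $G_0'$ by the successive errors $G_k'$ and takes a geometric mean.
- *Input shift —* Take $n=2d$, $\sigma=0.1$ and $\tau=1$. As depth grows, every optimally pretrained network diverges if $a'\ge1.43$. Under Assumption 4.4, $a'\ge1.04$ suffices.
- *Noise and task shift —* Under Assumption 4.4, temperature restores Bayes optimality in the deep limit exactly when

$$\frac{a'b'/\sigma'^2}{1/\sigma^2}\le1+\frac{(1-\sqrt\gamma)^2+\lambda}{(1+\sqrt\gamma)^2}.$$

Thus every isotropic shift that lowers the signal-to-noise ratio can be repaired. The right temperature is then $\sigma'^2/(b'\sigma^2)$, which does not involve the input variance. A large increase in the signal-to-noise ratio cannot be fully exploited at any temperature.

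### 4.5 The moment-ratio heuristic and exact softmax

For $M\propto I$, the moment-ratio heuristic sets $\tau=\operatorname{tr}\Sigma'^2/\operatorname{tr}\Sigma'$. Under an isotropic shift this equals $a'$, which exceeds $\tau_c$, so the heuristic prevents divergence at large depth. In general, however, $\tau_c$ depends on the edge of the spectrum.

**Corollary 4.7 (Moment rules can fail).** Pretrain with $\Sigma=I$. Consider any temperature rule that is a continuous function of finitely many limiting moments of $\Sigma'$ and returns $1$ when $\Sigma'=I$. There is a covariance shift for which this rule makes the error of every network in Theorem 4.6 grow doubly exponentially in $L$.

*Proof.* Fix $A>2+2\gamma+\lambda$. Let a fraction $\rho$ of the eigenvalues of $\Sigma'$ equal $A$, and let the rest equal $1$. As $\rho\to0$, the prescribed temperature tends to $1$. For $t<A$, Jensen's inequality gives $\mathbb E'\operatorname{tr}(S-t)_+\ge\operatorname{tr}(\Sigma'-t)_+$, whose limit is positive. Hence $e'\ge A$ for every $\rho>0$, and $\tau_c\ge A/(2+2\gamma+\lambda)>1$. Apply Theorem 4.6(ii) with $\rho$ small. ∎

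**Remark 4.8 (Exact softmax).** The behavior in Theorem 4.6 also occurs in exact softmax networks. Replace each head $(V,M)$ by the softmax heads $(V/\eta,\eta M)$ and $((1-1/\eta)V,0)$. Their combined weight vector is

$$\mathbf 1/n+\big(\mathrm{softmax}(\eta s)-\mathbf 1/n\big)/\eta.$$

It tends to $\widehat{\mathrm{softmax}}(s)$ as $\eta\to0$, and its $\ell^1$ norm is at most $1+2\|s\|_\infty$. The outputs therefore converge and are dominated by a polynomial in the size of the prompt. For a given pair of distributions, a small enough $\eta=\eta_d$ preserves all limiting errors, locally uniformly in $\tau$. We do not claim the lower bounds for arbitrary softmax weights.

## 5 Conclusion

Depth gives the attention temperature a role that is invisible in one layer. Below a critical temperature, optimal pretraining forces the test error to diverge, whatever the weights. For label-blind attention, the temperature tempers the posterior above a second explicit threshold, and this decides which shifts it can repair. Our analysis uses an isotropic task prior during pretraining, omits MLP and normalization layers, and sends dimension to infinity before depth. It remains open how those layers change the thresholds.

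## Appendix A. Errors of spectral predictors

For isotropic tasks,

$$q(S)h-w=(q(S)S-I)w+q(S)X^\top\epsilon/n.$$

Averaging over $w,\epsilon,x$ and using (1) gives the limiting error

$$\sigma^2+b\int\big[(1-sq)^2+\lambda sq^2\big]dm.\tag{10}$$

A bounded mean $\mu$ contributes $O(1/d)$ through the query. Completing the square in (10) gives (4). The Bayes predictor is $x^\top(S+\lambda_dI)^{-1}h$ with $\lambda_d=d\sigma^2/(nb)\to\lambda$, so its error tends to $G_\infty$.

Write $|g|_*^2=b\int g^2s(s+\lambda)\,dm$. The function

$$q_k(s)-\frac1{s+\lambda}=-\frac{p_k(s)}{(s+\lambda)p_k(-\lambda)}$$

is orthogonal in this norm to all polynomials of degree less than $k$. For such polynomials, $\Phi(q)=G_k+|q-q_k|_*^2$. The Weierstrass theorem then gives $G_k\to G_\infty$.

The coefficient of $s^{k-1}$ in $q_k$ is $c_k=(-1)^{k+1}/\pi_k$. Let $N_k>0$ be the minimum of $|g|_*^2$ over monic $g$ of degree $k-1$. Then

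$$\min\{\Phi(q):\deg q<k,\ [s^{k-1}]q=t\}=G_k+N_k(t-c_k)^2.\tag{11}$$

Taking $t=0$ shows that

$$\Delta_k=N_k/\pi_k^2>0.\tag{12}$$

For $t=uc_k$, the minimum in (11) is $G_k+(1-u)^2\Delta_k$, and $(1-u)q_{k-1}+uq_k$ attains it.

We also need bounds that hold under Assumption 3.1 alone. Given $(\Sigma,X)$,

$$\sigma^2S/n\preceq\mathbb E\,hh^\top\preceq C(S+S^2)/d,\qquad cI\preceq\mathbb E\,xx^\top\preceq CI.$$

Hence, for any matrix $B$ depending only on $X$,

$$c\,\mathbb E\operatorname{tr}BSB^\top\le\mathbb E(x^\top Bh)^2\le C\,\mathbb E\operatorname{tr}B(S+S^2)B^\top.\tag{13}$$

## Appendix B. The lower bound for arbitrary weights

**Lemma B.1.** Fix $k\ge1$. To each polynomial $f$ of degree at most $2k+1$ in the prompt one can assign a number $t(f)$, independent of the distribution, with the following property. For every invariant distribution and every $\tau>0$, the predictor $f_\tau(P)=\sqrt\tau f(P/\sqrt\tau)$ satisfies

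$$\mathcal G(f_\tau)\ge(1-\varepsilon_d)\big[G_k+N_k(\tau^{-k}t(f)-c_k)^2\big].$$

Here $\varepsilon_d\to0$ depends only on $k$ and the distribution.

*Proof.* **Step 1: Symmetrization.** For $(U,O)\in O(n)\times O(d)$, the map

$$(X,y,x,y_\star)\mapsto(UXO^\top,Uy,Ox,y_\star)$$

preserves every invariant distribution. By Jensen's inequality, averaging $f$ over this group does not increase the error of any $f_\tau$. We may therefore assume that $f$ is invariant.

By the first fundamental theorem for orthogonal groups (Weyl, 1939), $f$ is a linear combination of complete contractions of copies of $X,y,x$. In a contraction, row indices are paired with row indices and column indices with column indices. Each copy of $X$ has one index of each kind, so every connected component is a cycle or a path. Up to normalization, the components are

$$\operatorname{tr}S^j,\qquad\chi_j=x^\top S^jx,\qquad\eta_j=y^\top(XX^\top/n)^jy,\qquad\xi_j=x^\top S^jh.$$

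Their degrees are $2j$, $2j+2$, $2j+2$ and $2j+3$. Since $\xi_{k-1}$ already has degree $2k+1$, it cannot be multiplied by another component. Thus

$$f=t(f)\,\xi_{k-1}+Q,$$

where $t(f)$ is a constant. The term $Q$ is a polynomial of degree at most $k$ in

$$\xi_0,\dots,\xi_{k-2},\quad\chi_0,\dots,\chi_{k-1},\quad\eta_0,\dots,\eta_{k-1},\tag{14}$$

with coefficients depending on $X$. The predictor $f_\tau$ has the same form with constant $\tau^{-k}t(f)$.

Condition on $(\Sigma,X)$. Let $H_d(t)$ be $\sigma^2$ plus the squared conditional $L^2$ distance from $x^\top w-t\xi_{k-1}$ to the polynomials of degree at most $k$ in (14). Then $H_d$ is a polynomial of degree at most two in $t$, and

$$\mathcal G(f_\tau)\ge\mathbb E\,H_d(\tau^{-k}t(f)).$$

**Step 2: A Gaussian limit.** Fix a sequence $(\Sigma,X)$ along which $\|S\|$ is bounded and (1) holds for all polynomials. Almost every sequence qualifies. Center $\chi_j,\eta_j$ and divide them by $\sqrt d$. This does not change the polynomial space.

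Now $x^\top w$ and all the $\xi_j,\chi_j,\eta_j$ are centered quadratic forms in the standard Gaussian vector

$$\big(\Sigma^{-1/2}x,\ \sqrt{d/b}\,w,\ \epsilon/\sigma\big).$$

Their symmetric matrices have size $O(d)$ and norm $O(d^{-1/2})$. A joint cumulant of order $r$ is a bounded linear combination of traces of products of $r$ such matrices, so it is $O(d^{1-r/2})$. Along any subsequence where the covariances converge, all joint moments therefore converge to those of a centered Gaussian vector.

The three families $(x^\top w,\xi)$, $\chi$ and $\eta$ are mutually uncorrelated, because their matrices occupy disjoint blocks. The limiting covariance of (14) is nonsingular. To see this, let $g\neq0$ be a polynomial of degree less than $k$. The corresponding combination of the $\xi_j$ has variance tending to $|g|_*^2>0$. The combinations of the $\chi_j$ and of the $\eta_j$ have variances at least

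$$2c^2\operatorname{tr}g(S)^2\qquad\text{and}\qquad2\sigma^4\operatorname{tr}\big(Sg(S)^2\big)/\|S\|,$$

respectively. Both stay bounded away from zero.

**Step 3: Passing to the limit.** By Step 2, the Gram matrix of the monomials of degree at most $k$ in (14) converges to a positive definite matrix. The coefficients of $H_d$ are given by Schur complements of this Gram matrix, so they converge to their Gaussian counterparts.

In the Gaussian limit, the conditional expectation of $x^\top w-t\xi_{k-1}$ given (14) is linear in $\xi_0,\dots,\xi_{k-2}$. By (11), the limit of $H_d$ is therefore

$$H(t)=G_k+N_k(t-c_k)^2.$$

This limit does not depend on the subsequence. Since $H(t)\ge c(1+t^2)$, the random variable $\rho_d=\min\{1,\inf_tH_d(t)/H(t)\}$ tends to $1$ almost surely. Take $\varepsilon_d=1-\mathbb E\rho_d$. ∎

**Proof of Theorem 4.1(i).** By (3), the lemma applies to $f=F_1$ with $k=D$, under both distributions. Put $u=t(F_1)/c_D$. Then

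$$\tau^{-D}t(F_1)/c_D'=u(\tau_{\rm opt}/\tau)^D,$$

and (12) gives both inequalities. ∎

## Appendix C. Networks attaining the trade-off

Let $\bar x,\bar y$ be the means of the demonstrations, and put $S_\circ=X^\top\Pi X/n$ and $h_\circ=X^\top\Pi y/n$.

A *bounded matrix polynomial* is a sequence of expressions $B(T)$, each a sum of products $A_0TA_1\cdots TA_j$ with deterministic $d\times d$ coefficients. The number of products, their lengths and the norms $\|A_i\|$ must be bounded in $d$.

**Lemma C.1 (Centering is negligible).** Under Assumption 3.1, for every bounded matrix polynomial $B$, the variables

$$x^\top B(S_\circ)h_\circ-x^\top B(S)h,\qquad\bar x^\top B(S_\circ)h_\circ,\qquad\bar y$$

tend to zero in $L^2$.

*Proof.* Since $S-S_\circ=\bar x\bar x^\top$ and $I-\Pi$ have rank at most one, the first variable is $x^\top Ty$ for a matrix $T$ of bounded rank. Its Frobenius norm is at most $n^{-1/2}$ times a polynomial in $\|S\|$. As $\|\bar x\|^2\le\|S\|$, the other two variables are $v^\top y$ with the same bound on $\|v\|$. Finally, $\mathbb E[yy^\top\mid\Sigma,X]\preceq C(1+\|S\|)I$. All three second moments are therefore $O(1/n)$. ∎

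**Lemma C.2.** Let $\deg q\le D-1$ and $\deg g\le D-2$, with $g=0$ if $D=1$. There is an $L$-layer network with

$$F_1=x^\top\big[q(S_\circ)+\delta\,g(S_\circ)\big]h_\circ,\qquad\delta=(S_\circ)_{11}-a.$$

It has width at most $(2D+1)(d+1)$ and at most $6D$ heads per layer. If $g=0$, it can be chosen to satisfy Assumption 4.4.

*Proof.* Pair each head $(V,M)$ with $(-V,0)$. This cancels the mean term in (2). A pair can then add $\operatorname{Cov}(\alpha,\beta)\,\zeta$ to a chosen block of each token. Here $\alpha,\beta,\zeta$ are blocks of compatible sizes, and the covariance is taken over the demonstrations.

For a token that starts as $(\tilde x,\tilde y)$, define

$$\phi_j=S_\circ^j\tilde x,\qquad\psi_0=\tilde y,\qquad\psi_j=h_\circ^\top S_\circ^{j-1}\tilde x\quad(j\ge1).$$

Then

$$\operatorname{Cov}(\phi_i,\phi_j)\phi_k=\phi_{i+j+k+1},\qquad\operatorname{Cov}(\psi_i,\phi_j)\phi_k=\psi_{i+j+k+1}.$$

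Put $D_\ell=(3^\ell-1)/2$, so that $D_{\ell+1}=3D_\ell+1$. Writing into blocks initialized at zero, we obtain all $\phi_j,\psi_j$ with $j\le D_\ell$ after $\ell$ layers. This handles $g=0$.

For general $g$, initialize one more channel to $-a\tilde y$. In the first layer, add $\operatorname{Cov}(\tilde x_1,\tilde x_1)\tilde y$ to it, where $\tilde x_1$ is the first input coordinate. The channel now holds $\delta\psi_0$. The scalar $\delta$ is common to all tokens, so the same recursion produces $\delta\psi_j$ for all $j\le D_\ell-1$ after $\ell$ layers. Read out the required linear combination. In total, at most $3D$ blocks are written, each by one pair of heads. ∎

**Proof of Theorem 4.1(ii).** Put $u'=u(\tau_{\rm opt}/\tau)^D$ and

$$q=(1-u)q_{D-1}+uq_D,\qquad q'=(1-u')q'_{D-1}+u'q'_D.$$

The polynomials $\tau^{-1}q(s/\tau)$ and $q'(s)$ have the same coefficient of $s^{D-1}$, namely $\tau^{-D}uc_D$. Since $a'/\tau\ne a$, there is a $g$ of degree at most $D-2$ with

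$$\tau^{-1}\big[q(s/\tau)+(a'/\tau-a)g(s/\tau)\big]=q'(s).$$

Take the network of Lemma C.2. A diagonal entry of a randomly rotated $\Sigma$ concentrates at $\operatorname{tr}\Sigma$. Hence $(S_\circ)_{11}$ tends in $L^4$ to $a$ under pretraining and to $a'$ under testing. The factor that it multiplies is bounded in $L^4$, being conditionally a Gaussian bilinear form with Frobenius norm at most a polynomial in $\|S\|$.

By (3) and Lemma C.1, the two errors tend to $\Phi(q)$ and $\Phi'(q')$. Appendix A shows that these are the claimed values. ∎

## Appendix D. Analysis of the critical temperature

**Proof of Theorem 4.2.** If $\mathcal G(F_1)\to G_D$, the first inequality of Theorem 4.1 forces $u\to1$. The second inequality and Theorem 4.1(ii) then give (i).

For (ii), the limit of $\tau_{\rm opt}$ follows from (7). By (12),

$$\Gamma_L(\tau)=G_D'+\Big(\sqrt{\Delta_D'}-\frac{\sqrt{N_D'}}{\pi_D\tau^D}\Big)^2.$$

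We have $G_D'\to G_\infty'$ and $\Delta_D'\to0$. The factor $s+\lambda'$ is bounded above and away from zero on $J'$. So $N'_D$ is within constant factors of $\int (p'_{D-1})^2s\,dm'$, uniformly in $D$. By (6) and (7),

$$\Big(\frac{\sqrt{N_D'}}{\pi_D\tau^D}\Big)^{1/D}\to\frac{\tau_0}{\tau}.$$

Since $2D=3^L-1$, both claims follow. ∎

**Proof of Proposition 4.3.** The argument uses the growth of polynomials with missing low-order terms, as in Lorentz (1977). All norms in this proof are $L^2$ norms under the pretraining distribution.

Let $f_*$ be the Bayes predictor, so that $\mathcal G(f)=\mathcal G(f_*)+\|f-f_*\|^2$. Let $Q$ project onto the orthogonal complement of the polynomials of degree at most $2k+1$. Lemma B.1 gives $\|Qf_*\|^2\ge G_k-G_\infty-o(1)$. By (6), (7) and (12), there is $\rho\in(0,1)$ with $G_k-G_\infty\ge\Delta_{k+1}\ge\rho^{2k+2}$ for all $k$. The hypothesis and the triangle inequality now give

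$$\|QF_1\|\ge\|Qf_*\|-\|F_1-f_*\|\ge\tfrac12\rho^{k+1}-o(1).$$

By (3), $QF_{1/\beta}=\beta^{k+1}W(\beta)$ for an $L^2$-valued polynomial $W$ of degree at most $D-k-1=2k$. Set $A=144/\rho$. The affine map taking $[A/2,A]$ to $[-1,1]$ sends $1$ into $[-3,3]$. Apply Chebyshev's extremal inequality to $\langle W(\beta),W(1)\rangle$. It gives

$$\|W(1)\|\le6^{2k}\max_{[A/2,A]}\|W\|.$$

Therefore

$$\max_{\beta\in[A/2,A]}\|F_{1/\beta}\|\ge(A/2)^{k+1}36^{-k}\|QF_1\|\ge2^k-o(1).$$

Finally, (3) gives $\mathcal G^\beta(F_1)=\beta\|F_{1/\beta}-y_\star\|^2$, and $\|y_\star\|$ is bounded independently of $L$. ∎

## Appendix E. Proof of Theorem 4.5

**Lemma E.1 (Form of the prediction).** Under Assumption 4.4 there is a bounded matrix polynomial $B$ such that $F_\tau-\tau^{-1}x^\top B(S/\tau)h\to0$ in $L^2$, for every $\tau>0$ and every distribution satisfying Assumption 3.1.

*Proof.* Take $\tau=1$. We claim that after each layer, the token starting as $(\tilde x,\tilde y)$ has feature part and label channels

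$$\phi=U\tilde x+\bar U\bar x,\qquad\psi_r=\alpha_r\tilde y+\bar\alpha_r\bar y+h_\circ^\top(B_r\tilde x+\bar B_r\bar x).$$

Here $\alpha_r,\bar\alpha_r$ are bounded scalars. The matrices $B_r,\bar B_r$ and the $d\times d$ blocks of $U,\bar U$ are bounded matrix polynomials in $S_\circ$.

The claim holds after the embedding. If it holds before a layer, then

$$\operatorname{Cov}(\phi,\phi)=US_\circ U^\top,\qquad\operatorname{Cov}(\psi_r,\phi)=h_\circ^\top(\alpha_rI+B_rS_\circ)U^\top.$$

Substitution into (2) preserves the form. The coefficients stay bounded because each $M_j$ occurs together with $V_j$, so a factor $\|V_j\|$ can be moved onto $M_j$. For the query, $\tilde y=0$. Now apply (3) and Lemma C.1. ∎

The next lemma uses asymptotic freeness (Voiculescu, 1991; Collins and Śniady, 2006), in the following form. Let $S$ be orthogonally invariant, with almost surely bounded norm and a limiting spectral law. Take finitely many bounded deterministic matrix sequences, closed under transposition, whose words have convergent normalized traces. Consider a product that alternates between polynomials in $S$ and polynomials in these matrices. If each factor has limiting normalized trace zero, then almost surely so does the product.

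**Lemma E.2 (Identity principle).** Let $W$ be a bounded matrix polynomial. Suppose $\|W(S)\|_2\to0$ in probability under an invariant distribution. Then $\sup_{\|T\|\le C}\|W(T)\|_2\to0$ for every $C$.

*Proof.* Suppose instead that $\|W(T_d)\|_2\ge\varepsilon>0$ along a subsequence, with $T_d$ bounded. Adding zero terms, we may assume that the pattern of products in $W$ does not depend on $d$. Pass to a further subsequence along which $\|W(S)\|_2\to0$ almost surely, and all words in the coefficients and their transposes have convergent normalized traces. Fix a bounded realization of $S$ for which $\|W(S)\|_2\to0$, (1) and asymptotic freeness hold.

Let $\mathcal M$ be the algebra of bounded matrix sequences modulo the two-sided ideal of sequences with $\|\cdot\|_2\to0$. Let $\mathcal A\subset\mathcal M$ be the unital algebra generated by the coefficients and their transposes. The limiting trace defines an inner product on $\mathcal A$. Gram–Schmidt gives an orthonormal linear basis $1,\alpha_1,\alpha_2,\dots$, possibly finite. Since $\nu$ has infinite support, its orthonormal polynomials $1,\varphi_1,\varphi_2,\dots$ form a basis of $\mathbb R[T]$.

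Call a product *reduced* if it alternates between letters $\alpha_i$ and $\varphi_j(T)$ with $i,j\ge1$. The empty product is also reduced. Expand each factor of $W$ in the two bases. Whenever a factor $1$ appears, merge its neighbors and expand again. Each merger shortens the word, so the process ends with a finite expansion

$$W(T)=\sum_{v\ \rm reduced}\theta_v\,v(T).$$

The coefficients $\theta_v$ are the same for every $T\in\mathcal M$.

The reduced words $v(S)$ are asymptotically orthonormal. Indeed, in $v^\top\tilde v$, the two middle letters either come from different algebras, or have a product equal to a Kronecker delta plus a centered element. Freeness and induction on length give the claim. Hence

$$\sum_v\theta_v^2=\lim\|W(S)\|_2^2=0.$$

So $W(T_d)$ is zero in $\mathcal M$, a contradiction. ∎

**Proof of Theorem 4.5.** Let $f=x^\top q_D(S)h$. Both $F_1$ and $f$ have pretraining error tending to $G_D$. By Lemma B.1, their midpoint has error at least $G_D-o(1)$. Thus

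$$\mathbb E(F_1-f)^2=2\mathcal G(F_1)+2\mathcal G(f)-4\mathcal G\big(\tfrac12(F_1+f)\big)\to0.$$

Take $B$ from Lemma E.1 and put $Y(T)=B(T)-q_D(T)$. The lower bound in (13) gives $\mathbb E\operatorname{tr}Y(S)SY(S)^\top\to0$. Hence $\|Y(S)S\|_2\to0$ in probability. By Lemma E.2, $\|Y(T)T\|_2\to0$ uniformly over bounded $T$.

Under the test distribution, set $T=S/\tau$. The upper bound in (13) and Cauchy–Schwarz give

$$\mathbb E'(x^\top Y(T)h)^2\le C\tau\,\mathbb E'\big[(1+\|S\|)\,\|Y(T)T\|_2\,\|Y(T)\|\big].$$

The integrand tends to zero in probability and is bounded by a polynomial in $\|S\|$. Its expectation therefore tends to zero. Lemma E.1 gives the first assertion, and (4) gives the second. ∎

## Appendix F. Proof of Theorem 4.6

Put $\Theta=e_-+e_++\lambda$ and $r_D=p_D/p_D(-\lambda)$. By Theorem 4.5, the network acts through the polynomial

$$g_{D,\tau}(s)=\tau^{-1}q_D(s/\tau)=\frac{1-r_D(s/\tau)}{s+\tau\lambda}.\tag{15}$$

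We first find where $r_D$ is small. This step is an instance of the classical overconvergence of best polynomial approximations (Walsh, 1935).

The potential $U(s)=\int\log|s-t|\,d\omega_J(t)$ is constant on the interval $J$. It is symmetric about the midpoint of $J$ and increases strictly with the distance from $J$. The point $\Theta$ is the mirror image of $-\lambda$. Hence $U<U(-\lambda)$ on $[0,\Theta)$, and $U>U(-\lambda)$ on $(\Theta,\infty)$.

If $s_D\to s$, weak convergence of the zeros and truncation of the logarithm give

$$\limsup D^{-1}\log|p_D(s_D)|\le U(s).$$

For $s\notin J$, the limit exists and equals $U(s)$. Also, $|p_D|$ increases on $[e_+,\infty)$. We conclude:

- **(a)** $r_D\to0$ uniformly on compact subsets of $[0,\Theta)$.
- **(b)** For each $\eta>0$ there is $c>0$ such that $|r_D|\ge e^{cD}$ on $[\Theta+\eta,\infty)$ for all large $D$.

**Part (i).** If $\tau>\tau_c$, then $e'/\tau<\Theta$. By (a) and (15), $g_{D,\tau}\to1/(s+\tau\lambda)$ uniformly on $\operatorname{supp}\nu'$. The upper bound in (13), together with (1) and Theorem 4.5, proves the claim.

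**Part (ii).** Fix $\tau_1<\tau_c$. Choose $s_1\in(\tau_1\Theta,e')$, so that $\nu'([s_1,e'])>0$. By (b) and (15), for some $c>0$ and all large $D$,

$$|g_{D,\tau}(s)|\ge e^{cD}\qquad\text{for }s\in[s_1,e'],\ \tau\le\tau_1.\tag{16}$$

The lower bound in (13) shows that $\liminf_d\mathbb E'F_\tau^2$ grows exponentially in $D$. The claim follows from $\mathcal G'(F_\tau)\ge\frac12\mathbb E'F_\tau^2-\mathbb E'y_\star^2$.

**Part (iii).** Define $\Psi(\tau)=\Phi'\big(1/(\cdot+\tau\lambda)\big)$, with $\Psi(\infty)=\Phi'(0)$. By (4), $\Psi$ is continuous on $(0,\infty]$. It decreases strictly up to $\lambda'/\lambda$, where it equals $G_\infty'$, and increases strictly afterwards. Its unique minimizer on $[\tau_c,\infty]$ is therefore $\hat\tau=\max\{\tau_c,\lambda'/\lambda\}$.

The function $R_L$ is a nonconstant, nonnegative polynomial in $1/\tau$, so it has a minimizer $\tau_L\in(0,\infty]$. By (a), $R_L(\tau)\to\Psi(\tau)$ for each $\tau>\tau_c$. Thus

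$$\limsup_LR_L(\tau_L)\le\Psi(\hat\tau).$$

Let $\tau_L\to\tau_*\in[0,\infty]$ along a subsequence. If $\tau_*<\tau_c$, then (16) and (4) give $R_L(\tau_L)\to\infty$, which is impossible. So $\tau_*\ge\tau_c$. By (a), $g_{D,\tau_L}(s)\to1/(s+\tau_*\lambda)$ for every $s\in[0,e')$. Since $m'$ has no atom at $e'$, Fatou's lemma gives $\liminf R_L(\tau_L)\ge\Psi(\tau_*)$ along the subsequence.

Hence $\tau_*=\hat\tau$ and $R_L(\tau_L)\to\Psi(\hat\tau)$. This limit equals $G_\infty'$ exactly when $\hat\tau=\lambda'/\lambda$. ∎

## Appendix G. Derivation of the isotropic formula

For $\Sigma=aI$, the Marchenko–Pastur density gives $s\,m(ds)=a^2\varsigma(ds)$. Here $\varsigma$ is the semicircle law with mean $a(1+\gamma)$ and variance $a^2\gamma$. Therefore

$$p_{k+1}=(s-a(1+\gamma))p_k-a^2\gamma p_{k-1},\qquad p_{-1}=0,\quad p_0=1.$$

The polynomials $\int\frac{p_k(s)-p_k(z)}{s-z}\,d\varsigma(s)$ obey the same recurrence in $z$, with values $0$ and $1$ at $k=0$ and $k=1$. So they equal $p_{k-1}(z)$. Taking $z=-\lambda$ gives $\int q_k\,d\varsigma=\pi_{k-1}/\pi_k$.

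The orthogonality in Appendix A gives $|q_k|_*^2=b\int sq_k\,dm$. By (10),

$$G_k=\sigma^2+ab-a^2b\,\pi_{k-1}/\pi_k.$$

Evaluating the recurrence at $-\lambda$ now yields

$$\frac{\pi_{k+1}}{\pi_k}=a(1+\gamma)+\lambda-a^2\gamma\frac{\pi_{k-1}}{\pi_k}=a+\frac{\gamma G_k}{b}.$$

Multiplying over $k<D$ proves (9). Solving the recurrence shows that $\kappa$ is the larger root of $\kappa+a^2\gamma/\kappa=a(1+\gamma)+\lambda$. Finally, $\operatorname{cap}J=a\sqrt\gamma$, which gives the thresholds in Section 4.4. ∎
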